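# Near-Optimal Rematerialization for Backward Propagation on Arbitrary Computation Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a deep network often produces more intermediate data than a GPU can hold. Rematerialization discards part of this data and recomputes it during the backward phase. For linear networks, dynamic programming finds good checkpoints. For general computation graphs, the available methods take exponential time, search a restricted family of schedules, or have no guarantee relative to the optimum.

This paper gives a polynomial-time algorithm with such a guarantee on every graph. Consider $n$ operators with arbitrary output sizes and costs, executed in a given order. Let $W$ be the memory needed by the forward pass alone, and let $\mathrm{OPT}(M)$ be the least recomputation cost achievable with memory $M$. We first bound $\mathrm{OPT}(M)$ from below by a linear program. We then round this program to a schedule with peak memory $(1+\varepsilon)M+O(W\log n)$ and cost $O(\log\log n+\log(1/\varepsilon))\cdot\mathrm{OPT}(M)$. The ratio becomes constant when $M\ge n^{\gamma}W$, for fixed $\gamma,\varepsilon>0$. Finally, we prove that no constant ratio holds for all budgets unless P = NP, even if the budget may be exceeded by a factor $n^{o(1)}$.

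## 1. Introduction

### 1.1 The Price of Saving Memory in Deep Learning

Backward propagation uses the results of the forward phase in reverse order. Keeping all of them limits the size of the model and of the batch. Rematerialization keeps some of them as *checkpoints* and pays for the others by recomputation [2, 4].

Hong, Tsai, Wang, Liu and Wu [1] select checkpoints for linear networks whose layers have different sizes. They observe that a tensor is released once the backward phase has passed it, and they minimize the resulting peak memory in linear time. They leave general networks as future work, and they set aside the trade-off between memory and time.

Together, these two issues form the question that a training system has to answer. Given a computation graph and a memory budget, what should be stored and what should be recomputed? Exact versions of this question are NP-hard [12, 13]. To our knowledge, no approximation ratio against unrestricted recomputation schedules has been published for general graphs.

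In this paper, we first describe backward propagation on a graph and derive a linear program that every schedule satisfies. We then give a deterministic rounding algorithm (Theorem 1). For fixed $\varepsilon$, its recomputation cost is within a factor $O(\log\log n)$ of the optimum for budget $M$, and its peak memory is at most $(1+\varepsilon)M+20W\log n$. The guarantee concerns the recomputation alone, so it remains meaningful when the optimum recomputes only a small part of the network. Last, we show that the ratio cannot be replaced by an absolute constant (Theorem 2). All logarithms are to base 2.

### 1.2 Analysis of Backward Propagation on a Graph

A *computation graph* is a directed acyclic graph on $V=\{1,\dots,n\}$, with $n\ge4$. The vertices are numbered in execution order, so every edge $(u,v)$ has $u<v$. We call $u$ an *input* of $v$, and $v$ a *consumer* of $u$.

Vertex $v$ stands for an operator and for the tensor it produces. It has a positive integer size $d_v$ and a nonnegative integer cost $c_v$. We write $d(S)$ and $c(S)$ for sums over a set $S$. The weights and the input batch are always available and are not counted.

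Backward step $t$ evaluates the derivative of operator $t$ at its forward values. We say that it *reads* tensor $t$ and all inputs of $t$. A *schedule* obeys the following rules.

- The forward phase computes $1,\dots,n$ in order, once each.
- The backward phase executes steps $n,\dots,1$ in order. The tensors that a step reads must be resident in memory.
- Before each backward step, the schedule may recompute any sequence of tensors.
- When a tensor is computed or recomputed, it must be resident together with its inputs. Any tensor may be released at any time.

The *peak memory* of a schedule is the largest total size of the resident tensors. Its *cost* is the total cost of its recomputations, counted with multiplicity.

When the forward phase computes $t$, it must hold the set $L(t)$ in Equation 1. We call $W$ the *width* of the graph.

$$L(t)=\{t\}\cup\{u<t: u\text{ has a consumer }v\ge t\},\qquad W=\max_t d(L(t)).\tag{1}$$

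Thus $W$ is the memory needed for inference. For a linear network it is the largest total size of two consecutive tensors. The activation gradients alive at step $t$ belong to tensors in $L(t)$. They add at most $W$ to any schedule, so we omit them.

The classical recursive method [2] halves the graph, stores the tensors that cross the boundary, and recurses. It uses $O(W\log n)$ memory and has $O(\log n)$ levels of recomputation. If it also retains the tensors of highest cost per byte, each level costs at most the optimum (Lemma 2). Known ideas therefore give a ratio of $O(\log n)$. To do better, we must decide which part of the graph each level recomputes, and make these decisions consistent across levels.

## 2. Related Work

### 2.1 Checkpoints for linear networks

Griewank [2] introduced recursive checkpointing for reverse-mode differentiation, and Griewank and Walther [3] give optimal schedules for uniform chains. Chen et al. [4] train a uniform chain in $O(\sqrt n)$ memory with one extra forward pass. For layers of different sizes, Hong et al. [1] minimize peak memory when each segment is recomputed once. Herrmann et al. [5] minimize time under a budget, over memory-persistent schedules, in pseudo-polynomial time.

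### 2.2 Checkpoints for arbitrary graphs

Feng and Huang [6] and Kusumoto et al. [7] optimize over particular ways of dividing a graph into segments. Kumar et al. [8] bound memory and schedule length in terms of treewidth and pathwidth. Their bounds are absolute and do not refer to the optimum for a given budget.

Checkmate [9] is the closest work. It writes an integer program for a given execution order and rounds its relaxation, without a proved ratio. Moccasin [10] uses constraint programming, and Kirisame et al. [11] use an online eviction heuristic. Ranking tensors by cost per byte is also a common heuristic; see [14] for a recent use.

### 2.3 Hardness

Naumann [12] proved that DAG reversal is NP-complete. Fomin et al. [13] prove strong NP-hardness of peak-memory scheduling with a cap on recomputations, even at treewidth two. These results concern exact optimization in related models.

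### 2.4 Summary

Table 1 compares the guarantees.

| Work | Graphs | Guarantee |
|---|---|---|
| [3] | uniform chains | optimal |
| [1], [5] | chains | optimal within a family of schedules |
| [6], [7] | arbitrary | optimal within a family of segmentations |
| [8] | arbitrary | absolute bounds from width parameters |
| [9], [10] | arbitrary | exact for their formulations, with no polynomial time bound |
| Section 1.2 | arbitrary | ratio $O(\log n)$, memory $M+O(W\log n)$ |
| Theorem 1 | arbitrary | ratio $O(\log\log n)$, memory $(1+\varepsilon)M+O(W\log n)$ |
| Theorem 2 | arbitrary | no constant ratio with memory $n^{o(1)}M$, unless P = NP |

*Table 1: Guarantees for rematerialization.*

## 3. Rematerialization Problem

### 3.1 Problem Definition

The *rematerialization problem* asks for a cheapest schedule with peak memory at most $M$. We denote its cost by $\mathrm{OPT}(M)$.

The forward phase requires $M\ge W$. This condition is also sufficient, since a schedule can restart the forward phase before every backward step. We assume $M\ge W$ throughout.

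### 3.2 Linear Programming

We use two kinds of variables, both with values in $[0,1]$.

- The variable $h_v(i)$ indicates that $v$ is resident at backward step $i$.
- For $i\ge j$, the variable $y_v(i,j)$ indicates that $v$ is recomputed at least once after step $i$ and before step $j$.

We abbreviate $x_v(i,j)=\sum_{t=j}^{i-1}y_v(t+1,t)$ and $x_v=x_v(n,1)$. The program minimizes $\sum_v c_vx_v$ subject to Constraints 2–5.

$$\sum_v d_vh_v(i)\le M\qquad\text{for all }i,\tag{2}$$

$$y_v(i',j')\le y_v(i,j)\le x_v(i,j)\qquad\text{for }i\ge i'\ge j'\ge j,\tag{3}$$

$$h_u(i)+y_u(i,j)\ge1\qquad\text{if some step }t\text{ with }i\ge t\ge j\text{ reads }u,\tag{4}$$

$$h_u(i)+y_u(i,j)\ge y_v(i,j)\qquad\text{for each edge }(u,v)\text{ and all }i\ge j.\tag{5}$$

The program has polynomial size. Fix an optimal solution, and let $T^*$ be its value.

**Lemma 1.** $T^*\le\mathrm{OPT}(M)$.

*Proof.* Set the variables to the indicators of an optimal schedule. Constraints 2 and 3 clearly hold. A tensor that is resident at some moment from step $i$ to step $j$ was either resident at step $i$ or recomputed since. This gives Constraints 4 and 5. Finally, $x_v$ is at most the number of recomputations of $v$. ∎

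We now choose a set $S_0$ of permanent checkpoints. Take the vertices in nonincreasing order of $c_v/d_v$, until their total size reaches $M$ or no vertex remains.

**Lemma 2.** $d(S_0)\le M+W$ and $c(V\setminus S_0)\le T^*$.

*Proof.* The first bound holds because every size is at most $W$.

The value $c(S_0)$ is at least the optimum of the fractional knapsack problem with capacity $M$. By Constraint 2, it is therefore at least $\sum_v c_vh_v(n)$. Step $v$ reads $v$, so Constraints 4 and 3 give $1-h_v(n)\le y_v(n,1)\le x_v$. Hence

$$c(V\setminus S_0)\le\sum_v c_v(1-h_v(n))\le T^*.\qquad∎$$

## 4. Approximation Algorithm

The algorithm has two parameters: a rational $\varepsilon\in(0,1]$ and an integer $H$ with $1\le H\le\lceil\log\log n\rceil$. We set

$$k=2^H,\qquad B=\lceil n^{1/k}\rceil,\qquad s=H+2+\lceil\log(1/\varepsilon)\rceil.$$

Note that $2^s\ge4k/\varepsilon$. The algorithm divides the graph into $k$ levels of nested blocks, and it rests on two observations.

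- The blocks can be chosen so that, $s$ levels before a block is reached, the fractional solution holds very little of it.
- The cheapest ways to recompute nested blocks are themselves nested. One recomputation can therefore supply the checkpoints for several later ones.

### 4.1 The First Observation

We build a tree whose nodes, called *blocks*, are intervals of $V$. Nodes at different levels are distinct even if they have the same vertices. Each block $J$ carries weights $\omega_J(v)$ on its vertices, with total $\omega_J(J)$. The root is $V$. It has level 0 and weights $\omega_V(v)=d_vh_v(n)$.

We divide a block $J$ of level less than $k$ into children in two steps.

1. Cut $J$ after every $\lceil|J|/B\rceil$ vertices.
2. For $q=1,2,3$, find the first vertex at which the prefix sum of $\omega_J$ reaches $q\,\omega_J(J)/4$. Cut just before and just after this vertex.

There are at most $B+6$ children. A child $J'$ receives the weights

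$$\omega_{J'}(v)=2\omega_J(v)+d_vh_v(\max J').\tag{6}$$

By induction, a block of level $\ell$ has at most $B^{k-\ell}$ vertices. The blocks of level $k$ are therefore single vertices.

Let $J_\ell(v)$ be the block of level $\ell$ that contains $v$. The backward phase enters this block at step $t_\ell(v)=\max J_\ell(v)$, and

$$n=t_0(v)\ge t_1(v)\ge\dots\ge t_k(v)=v.$$

For a block $J$ of level $\ell\ge s$, let $i_J$ be the largest vertex of its ancestor at level $\ell-s$. Thus $i_J=t_{\ell-s}(v)$ for every $v\in J$.

**Lemma 3.** If $J$ has level at least $s$ and $|J|\ge2$, then $\sum_{v\in J}d_vh_v(i_J)\le\varepsilon M/(2k)$.

*Proof.* We show by induction that every block with at least two vertices has total weight at most $2M$. The root has weight at most $M$.

Let $J'$ be a child of $K$ with $|J'|\ge2$. It contains none of the vertices found in step 2, so $\omega_K(J')\le\omega_K(K)/4\le M/2$. Equation 6 and Constraint 2 give $\omega_{J'}(J')\le2M$.

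Applying Equation 6 along the $s$ levels above $J$ gives $\omega_J(v)\ge2^sd_vh_v(i_J)$. The sum in the lemma is thus at most $2M/2^s\le\varepsilon M/(2k)$. ∎

Next we identify the tensors that cross block boundaries. Let $e(u)$ be the least $\ell$ such that some consumer of $u$ lies outside $J_\ell(u)$. If $u$ has no consumer, let $e(u)=k$. Then $1\le e(u)\le k$, and all consumers of $u$ lie in $J_{e(u)-1}(u)$. For a block $J$ of level $\ell$, define

$$V_J=\{u\in J:e(u)>\ell\},\qquad E_J=\{u\in J:e(u)=\ell+1\}.$$

**Lemma 4.** Let $J$ be a block of level $\ell$.

(i) $d(E_J)\le(B+6)W$.

(ii) Let $v\in J$, and let $u$ be $v$ or an input of $v$. If $u\notin V_J$, then $e(u)\le\ell$ and $u\in E_K$ for a proper ancestor $K$ of $J$.

*Proof.* (i) Let $u\in E_J$ lie in the child $J'$. Either $u$ has a consumer after $\max J'$, or $J'=\{u\}$. In both cases $u\in L(\max J')$. Each child therefore contributes at most $W$.

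(ii) The block $K=J_{e(u)-1}(u)$ contains both $u$ and $v$, and $u\in E_K$. If $e(u)>\ell$, then $K\subseteq J$, so $u\in V_J$. Otherwise $K$ is a proper ancestor of $J$. ∎

### 4.2 The Second Observation

Let $J$ be a block of level $\ell\ge s$, and let $\ell<b\le k$. For $v\in J$, put

$$r_{J,b}(v)=y_v(i_J,\,t_b(v)).$$

A *replay for $(J,b)$* is a pair of sets $(R,A)$ with four properties.

- **(a)** $R\subseteq A\subseteq V_J$.
- **(b)** $A$ contains every $u\in V_J$ with $e(u)\le b$.
- **(c)** $A$ contains every $u\in V_J$ that is an input of a vertex of $R$.
- **(d)** $r_{J,b}(v)\ge1/2$ for every $v\in R$.

The intention is to store $A\setminus R$ and later recompute $R$. By (b), this provides the boundary tensors down to level $b$. By (d), the fractional solution pays for every recomputed tensor. The *size* of a replay is $d(A)-d(R)$.

**Lemma 5.** There is a replay for $(J,b)$ of size at most $\varepsilon M/k+W$.

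*Proof.* Write $r=r_{J,b}$. For $\theta\in[1/2,1]$, let

$$R_\theta=\{v\in V_J:r(v)\ge\theta\},\qquad A_\theta=\{v\in V_J:r(v)+h_v(i_J)\ge\theta\}.$$

Properties (a) and (d) are immediate.

For (b), let $u\in V_J$ have $e(u)\le b$. If $u$ has a consumer, it has one in $J_{e(u)-1}(u)\setminus J_{e(u)}(u)$. This consumer $t$ satisfies $i_J\ge\max J\ge t>t_b(u)$. If $u$ has no consumer, then $b=k$, and we take $t=u=t_b(u)$. In both cases step $t$ reads $u$. Constraint 4 gives $r(u)+h_u(i_J)\ge1$.

For (c), let $u\in V_J$ be an input of $v\in R_\theta$. Since $u<v$, we have $t_b(u)\le t_b(v)$. Constraints 3 and 5 give

$$r(u)+h_u(i_J)\ge y_u(i_J,t_b(v))+h_u(i_J)\ge r(v)\ge\theta.$$

So every $\theta$ gives a replay. For uniformly random $\theta$, a vertex $v$ lies in $A_\theta\setminus R_\theta$ with probability at most $2h_v(i_J)$. If $|J|\ge2$, the expected size is at most $\varepsilon M/k$ by Lemma 3. If $|J|=1$, the size is at most $W$. ∎

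Let $(R(J,b),A(J,b))$ be a replay of least size, with ties broken by the least value of $|R|+|A|$. Its checkpoints are

$$C(J,b)=A(J,b)\setminus R(J,b).$$

In terms of membership indicators, properties (a)–(d) consist of implications and fixed values. The chosen replay minimizes the linear function $(2n+1)(d(A)-d(R))+|R|+|A|$. This is a minimum-weight closure problem, which one minimum cut solves [15].

The next proof uses the standard uncrossing argument for minimizers on a lattice [16].

**Lemma 6.** Let $K$ have level at least $s$, and let $J$ be a descendant of $K$ at level $\ell$. If $\ell<b'\le b\le k$, then $A(J,b')\subseteq A(K,b)$.

*Proof.* Let $(R,A)$ and $(R',A')$ be the chosen replays for $(K,b)$ and $(J,b')$. We have $V_J\subseteq V_K$. For $v\in J$ we also have $i_K\ge i_J\ge t_{b'}(v)\ge t_b(v)$, so Constraint 3 gives

$$r_{J,b'}(v)\le r_{K,b}(v).\tag{7}$$

The pair $(R\cap R',A\cap A')$ is a replay for $(J,b')$. Properties (a) and (d) are clear. Properties (b) and (c) hold because $V_J\subseteq V_K$ and $b'\le b$.

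The pair $(R\cup R',A\cup A')$ is a replay for $(K,b)$. Properties (a) and (b) are clear, and (d) follows from Inequality 7. For (c), we need only consider an input $u\in V_K$ of a vertex of $R'$. If $u\in V_J$, then $u\in A'$. Otherwise Lemma 4(ii) gives $e(u)\le\ell<b$, so $u\in A$ by (b).

The sizes of these two pairs have the same sum as the sizes of $(R,A)$ and $(R',A')$. By minimality, the size of the union is at least that of $(R,A)$. The size of the intersection is therefore at most that of $(R',A')$. The tie-breaking rule now forces the intersection to equal $(R',A')$. Hence $A'\subseteq A$. ∎

### 4.3 The Rounding Algorithm

We connect the levels in the pattern of a binary indexed tree [17]. For $1\le\ell<k$, let $\lambda(\ell)$ be the largest power of two that divides $\ell$, and put

$$p(\ell)=\ell-\lambda(\ell),\qquad b(\ell)=\ell+\lambda(\ell)\le k.$$

Level $\ell$ receives its checkpoints from level $p(\ell)$ and provides for the levels down to $b(\ell)$. If $p(\ell')=\ell\ge1$, then $2\lambda(\ell')\le\lambda(\ell)$, and so

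$$\ell<b(\ell')\le b(\ell).\tag{8}$$

Each block of level less than $k$ has a set of tensors to keep. For the root, $\mathrm{Keep}(V)=S_0\cup E_V$. For a block $J$ of level $1\le\ell<k$,

$$\mathrm{Keep}(J)=\begin{cases}E_J&\text{if }\ell<s,\\[2pt] E_J\cup\displaystyle\bigcup_{\ell'<k:\ p(\ell')=\ell}C(J,b(\ell'))&\text{if }\ell\ge s.\end{cases}$$

The schedule is the call `Visit(V)` in Algorithm 1. The sweep at the root is the forward phase.

**Algorithm 1: Training with Nested Replays**

```
procedure Visit(J)
    ℓ ← level of J
    if ℓ = k then
        execute the backward step of the vertex in J, and return
    if ℓ = 0 or p(ℓ) < s then
        X ← J                                       (full sweep)
    else
        K ← the ancestor of J at level p(ℓ)
        X ← R(K, b(ℓ)) ∩ J                          (partial sweep)
    for v in X, in increasing order do
        if v is not resident then compute v
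        release each tensor created by this sweep that is
            not in Keep(J) and has no consumer in X after v
    for each child J' of J, from last to first do
        Visit(J')
    release the remaining tensors created by this sweep
```

**Lemma 7.** Algorithm 1 is a valid schedule.

*Proof.* A call releases only tensors created during that call. A tensor that is resident when a call begins therefore stays resident throughout it.

We prove by induction on the level that the sweep of $J$ is valid and leaves $\mathrm{Keep}(J)$ resident. By the induction hypothesis, $\mathrm{Keep}(K)$ is resident for every proper ancestor $K$ of $J$. Lemma 4(ii) then shows that every input of a vertex of $J$ either lies in $V_J$ or is already resident.

For a full sweep, this proves validity, and $\mathrm{Keep}(J)\subseteq J=X$.

For a partial sweep, let $K$ be the ancestor at level $p(\ell)$, and put $A=A(K,b(\ell))\cap J$. The set $A\setminus X$ lies in $C(K,b(\ell))\subseteq\mathrm{Keep}(K)$, so it is resident. By (c), an input $u\in V_J$ of a vertex of $X$ belongs to $A$. It is therefore either resident already or computed earlier in the sweep. So the sweep is valid, and every tensor of $A$ becomes available.

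It remains to check that $\mathrm{Keep}(J)\subseteq A$. We have $E_J\subseteq A$ by (b), because $p(\ell)<\ell+1\le b(\ell)$. If $p(\ell')=\ell$, then $C(J,b(\ell'))\subseteq A$ by Lemma 6 and Inequality 8. This completes the induction.

The leaves are visited in the order $n,\dots,1$. At a leaf $J$, the set $V_J$ is empty. By Lemma 4(ii), everything that its step reads is resident. ∎

**Theorem 1.** For every computation graph and every budget $M\ge W$, a deterministic polynomial-time algorithm finds a schedule with

$$\text{peak memory}\ \le\ (1+\varepsilon)M+2^H\big(\lceil n^{1/2^H}\rceil+8\big)W,$$

$$\text{cost}\ \le\ \big(8H+3\lceil\log(1/\varepsilon)\rceil+5\big)\cdot\mathrm{OPT}(M).$$

*Proof.* There are at most $n(k+1)$ blocks, and $k\le2\log n$. The algorithm solves one linear program and polynomially many minimum cuts. Its schedule is valid by Lemma 7.

*Memory.* At any moment the active calls form a path from the root. Every resident tensor belongs to one of four groups.

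- The set $S_0$ has size at most $M+W$.
- The sets $E_J$ of the active blocks have total size at most $k(B+6)W$, by Lemma 4(i).
- The active blocks keep at most one checkpoint set for each $\ell'\in\{1,\dots,k-1\}$. By Lemma 5, these sets have total size at most $\varepsilon M+(k-1)W$.
- The temporary tensors of the current sweep lie in $L(v)$, where $v$ is its current vertex. They have size at most $W$.

The sum is at most $(1+\varepsilon)M+k(B+8)W$.

*Cost of full sweeps.* The sweeps of one level recompute each vertex at most once, and they never recompute a vertex of $S_0$. By Lemma 2, one level costs at most $T^*$.

We count the levels $\ell\ge1$ with $p(\ell)<s$. At most $s-1$ of them have $\ell<s$. Each of the others is a multiple of $\lambda(\ell)$ in the interval $[s,s+\lambda(\ell))$. There is at most one such level for each of the $H$ values $\lambda=1,2,4,\dots,k/2$. Full sweeps therefore cost at most $(s-1+H)T^*$.

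*Cost of partial sweeps.* Fix a vertex $v$. For $1\le q\le k$, let $a_q=x_v(t_{q-1}(v),t_q(v))$. These numbers cover disjoint periods of time, so $\sum_qa_q\le x_v$.

Suppose a partial sweep at level $\ell$ recomputes $v$. Property (d) and Constraint 3 give

$$\frac12\ \le\ y_v\big(t_{p(\ell)-s}(v),\,t_{b(\ell)}(v)\big)\ \le\sum_{q=p(\ell)-s+1}^{b(\ell)}a_q.\tag{9}$$

A given $a_q$ occurs in this sum only if $q-\lambda(\ell)\le\ell<q+\lambda(\ell)+s$. Levels with $\lambda(\ell)=\lambda$ are spaced $2\lambda$ apart, so at most $2+s/(2\lambda)$ of them satisfy this condition. Summing over the $H$ values of $\lambda$, we find that $a_q$ occurs for at most $2H+s$ levels.

Adding Inequality 9 over the levels shows that partial sweeps recompute $v$ at most $2(2H+s)x_v$ times. They therefore cost at most $(4H+2s)T^*$.

The total cost is at most $(5H+3s-1)T^*$. Substituting the value of $s$ and applying Lemma 1 proves the theorem. ∎

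**Corollary 1.** The following can be achieved in polynomial time.

1. For every $M\ge W$: memory $(1+\varepsilon)M+20W\log n$ and cost $O(\log\log n+\log(1/\varepsilon))\cdot\mathrm{OPT}(M)$.
2. For fixed $\gamma\in(0,1)$ and $M\ge n^\gamma W$: memory $(1+\varepsilon+o(1))M$ and cost $O(\log(2/(\gamma\varepsilon)))\cdot\mathrm{OPT}(M)$.
3. For a cost limit $T$, with $M_T$ the least peak memory of a schedule of cost at most $T$: memory $(1+\varepsilon)M_T+20W\log n$ and cost $O(\log\log n+\log(1/\varepsilon))\cdot T$.

*Proof.* For part 1, take $H=\lceil\log\log n\rceil$. Then $B=2$ and $k\le2\log n$.

For part 2, take $H=\lceil\log(2/\gamma)\rceil$, which is allowed for large $n$. The additive term is then $O(n^{\gamma/2}W/\gamma)=o(M)$.

For part 3, make $M$ a variable of the linear program. Minimize it under the additional constraints $M\ge W$ and $\sum_vc_vx_v\le T$. The minimum is at most $M_T$, by the proof of Lemma 1. Our rounding uses only the feasibility of the fractional solution, so we may round as in part 1. ∎

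Part 3 addresses the objective of [1], least peak memory, on arbitrary graphs.

## 5. Hardness of Approximation

We now show that the ratio in Corollary 1(1) cannot be made constant. The reduction passes through a labeling problem.

### 5.1 Window Labeling

An instance of *window labeling* has a horizon $k$, a set of items, and a collection of groups. Each item $u$ has a window $[\alpha_u,\beta_u]\subseteq\{1,\dots,k\}$. Each group $z$ is a nonempty set of items with a positive integer weight $c_z$. A labeling gives each item a label $f(u)$ in its window. Its *value* is the weighted average, over the groups, of the number $|f(z)|$ of distinct labels in a group.

This is the cover-over-time problem of Bosman and Olver [18] for weighted coverage functions. We need its hardness only as a tool and make no priority claim for it. We include a proof, which uses two published results.

**Label cover** [19, 20]. For every $\eta>0$ there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. The input is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma$ on each edge $e=(x,y)$. An assignment $\phi$ satisfies $e$ if $\pi_e(\phi(x))=\phi(y)$. We must distinguish YES instances, where some assignment satisfies all edges, from NO instances, where none satisfies more than an $\eta$ fraction.

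**Indistinguishable order statistics** [21, Lemma 2.4]. For every length $N$ and every $\xi>0$, there are an integer $k$ and a distribution on integer sequences $1\le t_1<\dots<t_N\le k$ with the following property. For any index sets $I,I'$ of equal size, $(t_a)_{a\in I}$ and $(t_a)_{a\in I'}$ are within total variation distance $\xi$. By starting from $\xi/2$ and perturbing, we may take the probabilities to be rational.

**Lemma 8.** For every integer $g\ge2$ there is a horizon $k$ for which it is NP-hard to distinguish two cases: some labeling has value at most $2g$, or every labeling has value at least $g^2/4$.

*Proof.* Start from label cover with $\eta=1/(2g^2)$. We first allow arbitrary lists in place of windows, using a subset gadget in the style of Lund and Yannakakis [22].

*Lists.* A *slot* is a pair $(\text{row }i,\sigma)$ or $(\text{column }j,\tau)$, where $1\le i,j\le g$ and $\sigma,\tau\in\Sigma^g$. Number the slots $1,\dots,m$.

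Consider a $g\times g$ matrix of edges $e_{ij}=(x_{ij},y_{ij})$. The *view* of cell $(i,j)$ consists of $i$, $j$, $e_{ij}$, $(x_{i1},\dots,x_{ig})$ and $(y_{1j},\dots,y_{gj})$. A *test* is a view together with a set $Q\subseteq\Sigma$. Its list is the nonempty set

$$\Lambda=\{(\text{row }i,\sigma):\pi_{e_{ij}}(\sigma_j)\in Q\}\ \cup\ \{(\text{column }j,\tau):\tau_i\notin Q\}.$$

Each matrix has $g^22^{|\Sigma|}$ tests, and different matrices may share tests. A *selection* assigns to every test a slot from its list.

In the YES case, let $\phi$ satisfy all edges. Every list contains the row slot $(\text{row }i,(\phi(x_{i1}),\dots,\phi(x_{ig})))$ or the column slot $(\text{column }j,(\phi(y_{1j}),\dots,\phi(y_{gj})))$. Selecting these uses at most $2g$ slots on each matrix.

In the NO case, fix any selection and any view. Let $Q$ be the set of values $\tau_i$ over the column slots selected by the tests of this view. The test with this $Q$ cannot select a column slot. It therefore selects a row slot with $\pi_{e_{ij}}(\sigma_j)\in Q$. So each view has a selected row slot $\sigma$ and a selected column slot $\tau$ with $\pi_{e_{ij}}(\sigma_j)=\tau_i$. Designate one such pair for each view.

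Now draw the edges of the matrix independently and uniformly. Let $(\sigma^{ij},\tau^{ij})$ be the pair designated by cell $(i,j)$. Call the cell *shared* if $\sigma^{ij}=\sigma^{ij'}$ and $\tau^{ij}=\tau^{i'j}$ for some $j'\ne j$ and $i'\ne i$. In that case

$$\pi_{e_{ij}}\big(\sigma^{ij'}_j\big)=\tau^{i'j}_i.\tag{10}$$

Fix $i'$, $j'$ and all edges other than $e_{ij}$. Then $\sigma^{ij'}_j$ depends only on $x_{ij}$, and $\tau^{i'j}_i$ depends only on $y_{ij}$. These two functions form an assignment, so Equation 10 holds with probability at most $\eta$. A cell is thus shared with probability at most $g^2\eta=1/2$. A cell that is not shared designates a slot that no other cell designates. Hence every selection uses at least $g^2/2$ slots per matrix on average.

*Windows.* Take the distribution on sequences $t_1<\dots<t_{2m+1}$ with $\xi=1/(4m2^{|\Sigma|})$. This fixes $k$.

An item is a test together with a possible value of $(t_{2a})_{a\in\Lambda}$. Its window runs from the least to the greatest of these numbers. Each matrix and each sequence in the support define a group, which has one item for each test of the matrix. Its weight is proportional to the probability of the sequence. Since $g$ is fixed, the instance has polynomial size.

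In the YES case, label an item $t_{2a}$ if its test selects slot $a$. The value is at most $2g$.

In the NO case, fix a labeling $f$. Given a sequence, decode the item $u$ of each test to the unique slot $a$ with $t_{2a-1}<f(u)\le t_{2a+1}$. The test *fails* if $a\notin\Lambda$. For a fixed test and a fixed $a\notin\Lambda$, the probability of decoding to $a$ is

$$\Pr[f(u)\le t_{2a+1}]-\Pr[f(u)\le t_{2a-1}].$$

The label $f(u)$ depends only on the entries with indices in $\{2a':a'\in\Lambda\}$. The indices $2a-1$ and $2a+1$ have the same rank when added to this set. The two terms are therefore probabilities of the same event under two subsequences of equal length, and they differ by at most $\xi$. So a matrix has at most $g^22^{|\Sigma|}m\xi=g^2/4$ failed tests in expectation.

For each sequence, give every failed test the first slot in its list, and every other test its decoded slot. This is a selection. On a group $z$, the number of slots it uses is at most $|f(z)|$ plus the number of failed tests. The value of $f$ is therefore at least $g^2/2-g^2/4=g^2/4$. ∎

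### 5.2 The Computation Graph

Take an instance from Lemma 8, and let $N$ now be its total number of items and groups. Set

$$B=\big(2(N+1)(k+1)\big)^2,\qquad U=B^{k+1},\qquad M=(N+1)U,\qquad \Gamma=U\sum_zc_z.$$

A *gadget* has a vertex for each group, followed by a vertex for each item.

- The vertex of group $z$ has no inputs, size $U$ and cost $c_z$.
- The vertex of item $u$ has size $B^{\alpha_u}$ and cost 0. Its inputs are the groups of the same gadget that contain $u$.

A *unit* of depth $k$ consists of $B$ gadgets followed by one more vertex, its *reader*. A unit of depth $\ell<k$ consists of $B$ units of depth $\ell+1$, followed by its reader. A reader has size 1 and cost 0. In a unit of depth $\ell$, its inputs are the readers of the immediate subunits and all item vertices $u$ in the unit with $\beta_u=\ell$.

The computation graph is one unit of depth 0. A unit of depth $\ell$ contains $B^{k+1-\ell}$ gadgets. The graph thus has $U$ gadgets and at most $U$ readers, so $n\le(N+1)U\le B^{k+2}$.

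**Lemma 9.** We have $M\ge W$. If some labeling has value at most $2g$, then $\mathrm{OPT}(M)\le(2g+1)\Gamma$.

*Proof.* In the forward phase, keep all readers and release every other tensor after its last consumer. Each group is resident in one gadget at a time. Each item $u$ is resident in one unit of depth $\beta_u$ at a time, where its copies occupy at most $B^{k+1-\beta_u}B^{\alpha_u}\le U$. The readers occupy at most $U$. The total is at most $M$, so $M\ge W$.

Let $f$ be the labeling. Just before the backward step of a reader of depth $\ell$, process the gadgets of its unit one at a time. In each gadget, recompute the groups with $\ell\in f(z)$, recompute the items with $f(u)=\ell$, and release the groups. Keep each item until its own backward step. Since $f(u)\le\beta_u$, every reader finds its inputs resident.

When the backward phase reaches a gadget, recompute its groups once more and keep them until the gadget is finished.

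Item $u$ is now resident in one unit of depth $f(u)\ge\alpha_u$ at a time, so the same memory bound holds. Each copy of $z$ is recomputed $|f(z)|+1$ times, which gives the stated cost. ∎

**Lemma 10.** If every labeling has value at least $g^2/4$, then $\mathrm{OPT}(\sqrt B\,M)\ge g^2\Gamma/8$.

*Proof.* Fix a schedule with peak memory at most $\sqrt B\,M$. For a gadget, let $\tau_\ell$ be the backward step of the reader of its unit of depth $\ell$. These steps occur in the order $\tau_0,\dots,\tau_k$. Call the gadget *spoiled at $\ell$* if one of its tensors of size at least $B^{\ell+1}$ is resident at step $\tau_\ell$.

All gadgets in a unit of depth $\ell$ have the same $\tau_\ell$. The fraction of them spoiled at $\ell$ is therefore at most

$$\frac{\sqrt B\,M}{B^{\ell+1}B^{k+1-\ell}}=\frac{N+1}{\sqrt B}=\frac1{2(k+1)}.$$

So at least half of all gadgets are never spoiled. Consider one of these.

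Item $u$ is not resident at step $\tau_{\alpha_u-1}$, but it is resident at step $\tau_{\beta_u}$. It is thus recomputed between $\tau_{\ell-1}$ and $\tau_\ell$ for some $\ell\in[\alpha_u,\beta_u]$. Set $f(u)=\ell$.

Every group containing $u$ is resident during this recomputation, and none is resident at step $\tau_{\ell-1}$. Each of these groups is therefore recomputed in the same period. So $z$ is recomputed at least $|f(z)|$ times, and the gadget costs at least $(g^2/4)\sum_zc_z$. Summing over at least $U/2$ gadgets proves the lemma. ∎

**Theorem 2.** For every constant $\rho\ge1$ there is a $\delta>0$ for which the following problem is NP-hard. Given a computation graph, a budget $M\ge W$ and a number $T$, distinguish

$$\mathrm{OPT}(M)\le T\qquad\text{from}\qquad\mathrm{OPT}(n^\delta M)>\rho T.$$

*Proof.* Apply Lemma 8 with $g=\lceil24\rho\rceil$, and build the graph above. Its size is polynomial because $k$ is constant. Put $T=(2g+1)\Gamma$ and $\delta=1/(2k+4)$. Then $n^\delta\le\sqrt B$ and $g^2/8\ge3\rho g>\rho(2g+1)$. Lemmas 9 and 10 give the two cases. ∎

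Replacing $M$ by $n^{\delta/2}M$ shows that the hardness persists, with memory slack $n^{\delta/2}$, for budgets of at least $n^{\delta/2}W$. Unless P = NP, the ratio in Corollary 1(2) must therefore grow without bound as $\gamma$ tends to 0.

## 6. Conclusion and Future Work

We have given a polynomial-time algorithm for rematerialization on arbitrary computation graphs. When the budget is well above $W\log n$, it exceeds the budget only slightly and recomputes within a factor $O(\log\log n)$ of the optimum. The factor is constant when the budget is polynomially larger than $W$, and no single constant works for all budgets unless P = NP. These are asymptotic results. The constants are not optimized, the linear program is large, and we report no experiments.

Several questions remain. Theorem 2 shows that the best ratio is unbounded, but it does not match $\log\log n$. We do not know whether the additive term $W\log n$ can be removed. Our model also fixes the execution order and lets each backward step read the output and all inputs of its operator. It would be useful to obtain similar guarantees when the order is free, or when some derivatives need only part of this data.
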